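\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Mesh-independent stability and uniform error estimates for polysplines with uniformly smooth interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By Shadrin's solution of de Boor's problem, complete spline interpolation of degree $2p-1$ is stable in the Sobolev norms of order $p$, independently of the knots. We prove a multivariate counterpart for clamped polysplines of any order $p\ge2$ on bounded domains in $\R^d$, $d\ge2$. The interfaces are disjoint smooth closed hypersurfaces, each satisfying uniform $C^{p+1}$ bounds at the scale of the mesh size $h$. They need not be parallel, nested or separated. Interpolation is then uniformly bounded in $W^{p,q}$ for $1<q<\infty$. For smooth data, the derivatives of order $j\le p$ converge at the rate $h^{2p-j}$ in every $L^q$, including $L^\infty$. For concentric spheres with unrestricted radii, the uniform error estimate of order $h^{2p}$ holds with a constant depending only on $d$ and $p$ if and only if $d\le8$ when $p=2$, and $d\le2p+2$ when $p\ge3$. Up to the value of the constant, this answers a question of Kounchev, Render and Tsachev.
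\end{abstract}

\section{Introduction}

Polysplines, introduced by Kounchev \cite{Ko}, are piecewise polyharmonic functions which interpolate data given on hypersurfaces. On strips and annuli they decompose into $L$-splines. For biharmonic polysplines on annuli in $\R^d$ the frequencies are
\begin{equation}
k,\quad k+2,\quad 2-d-k,\quad 4-d-k\qquad(k\in\mathbb N_0).\label{freq}
\end{equation}
With this example in mind, Kounchev, Render and Tsachev \cite{KRT1} computed the tridiagonal interpolation matrix $R$ for all constant coefficient operators of order $4$. They gave criteria for its diagonal dominance and showed that it can fail for real frequencies. The multivariate question behind this work is whether polysplines, like univariate splines, behave well on \emph{arbitrary} partitions.

In one variable, the $p$-th derivative of the complete spline interpolant of degree $2p-1$ is the orthogonal projection of the $p$-th derivative of the data onto splines of degree $p-1$. De Boor conjectured that this projector is bounded in $L^\infty$ independently of the knots. Shadrin \cite{Sh01} proved this; see \cite{Go} for a shorter proof and \cite{KP} for Chebyshevian splines. The direct analogue for multivariate interpolation at scattered points is false in general \cite{Sh97}.

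For polysplines, error estimates have been obtained in separable geometries and mainly in $L^2$, see \cite{KR04}, \cite{BA}, \cite{KRT2}. A uniform estimate for each single frequency of a biharmonic polyspline on strips is given in \cite{KR21}. For clamped biharmonic interpolation on concentric spheres with largest gap $h$ it is shown in \cite{KRT2} that
\begin{equation}
\|F-IF\|_2\le C(d)\,h^4\|\Delta^2F\|_2,\label{krt}
\end{equation}
and it is asked there whether (\ref{krt}) remains true in the supremum norm. In this paper we treat all orders and general interfaces, where separation of variables is not available.

Let $d\ge2$ and $p\ge2$, and let $\Omega\subset\R^d$ be a bounded smooth domain. The \emph{interfaces} are pairwise disjoint compact $C^\infty$ hypersurfaces $\Gamma_1,\dots,\Gamma_N\subset\overline\Omega$ without boundary, and $\partial\Omega$ is the union of some of them. We put
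\[
\Gamma=\Gamma_1\cup\dots\cup\Gamma_N,\qquad E=\Gamma\cup(\R^d\setminus\Omega),\qquad V=\{v\in H^p(\R^d):v=0\text{ on }E\}.
\]
Functions are real-valued, and values on hypersurfaces are traces. We write $D^ju$ for the tensor of derivatives of order $j$, and $a(u,v)=\int D^pu\cdot D^pv$.

\begin{definition}
The (clamped) \textbf{interpolation polyspline} of order $p$ for $F\in H^p(\Omega)$ is $IF=F-u$, where $u\in V$ is determined by $a(u,v)=a(F,v)$ for all $v\in V$.
\end{definition}

Thus $IF$ minimizes $\int_\Omega|D^pS|^2$ among all $S$ which agree with $F$ on $\Gamma$ and have the same normal derivatives of order less than $p$ on $\partial\Omega$.

\begin{remark}
\rm This includes the classical notion. Suppose that $S\in C^{2p-2}(\overline\Omega)$ satisfies these interpolation conditions and that $\Delta^pS=0$ off $\Gamma$. Then $H=\Delta^{p-1}S$ is continuous, and harmonic on each component $A$ of $\Omega\setminus\Gamma$. For $v\in V$ we have $\int_AH\Delta v=\int_{\partial A}H\,\partial_nv$, by Green's formula and uniform approximation of $H$ by harmonic functions smooth on $\overline A$. The boundary terms cancel in the sum over $A$. Hence $a(S,v)=(-1)^p\int H\Delta v=0$, and $S=IF$.
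\end{remark}

We call a hypersurface \emph{$\ell$-regular} if each of its points $x$ is the origin of Cartesian coordinates $(y,t)\in\R^{d-1}\times\R$ in which it coincides, inside the ball $B(x,\ell)$, with the graph of a function $\varphi$ on $\{|y|<\ell\}$ such that
\[
\varphi(0)=0,\qquad D\varphi(0)=0,\qquad|D^j\varphi|\le\ell^{1-j}\quad(j=2,\dots,p+1).
\]
This property is preserved when $\ell$ decreases.

\begin{condition}
\label{cond}Each $\Gamma_i$ is $\ell$-regular, every point of $\Omega$ lies within distance $h$ of $\Gamma$, and $h\le K\ell$.
\end{condition}

The regularity concerns one interface at a time. The number of interfaces is arbitrary, and any number of them may almost touch. Our main result is the following, where $[\,\cdot\,]_\alpha$ denotes the H\"older seminorm.

\begin{theorem}
\label{main}Assume Condition \ref{cond}, and let $0\le j\le p$. The following estimates hold on $\Omega$.

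a) If $1<q<\infty$ and $F\in H^p(\Omega)\cap W^{p,q}(\Omega)$, then
\[
\|D^j(F-IF)\|_q\le C(d,p,K,q)\,h^{p-j}\|D^pF\|_q.
\]
In particular $\|D^pIF\|_q\le C(d,p,K,q)\|D^pF\|_q$.

b) If $1\le q\le\infty$ and $F\in C^{2p}(\overline\Omega)$, then
\[
\|D^j(F-IF)\|_q\le C(d,p,K)\,h^{2p-j}\|\Delta^pF\|_q.
\]

c) If $0<\alpha\le1$ and $F\in C^{p,\alpha}(\R^d)$, then
\[
\|D^j(F-IF)\|_\infty\le C(d,p,K,\alpha)\,h^{p+\alpha-j}[D^pF]_\alpha.
\]
\end{theorem}

Now let $\Gamma_i=\{|x|=r_i\}$ with $0<r_1<\dots<r_N$, let $\Omega=\{r_1<|x|<r_N\}$, and let $h=\max(r_{i+1}-r_i)$. A sphere of radius $r$ is $cr$-regular with $c=c(d,p)$. So Theorem \ref{main} gives
\begin{equation}
\|F-IF\|_\infty\le C\,h^{2p}\|\Delta^pF\|_\infty\qquad(F\in C^{2p}(\overline\Omega))\label{sup}
\end{equation}
in every dimension, with $C$ depending on $d$, $p$ and an upper bound for $h/r_1$. The constant in (\ref{krt}) does not depend on the radii at all. For the supremum norm this is a matter of dimension.

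\begin{theorem}
\label{ann}Let $d_2=8$, and $d_p=2p+2$ for $p\ge3$. The estimate (\ref{sup}) holds for all $N\ge2$ and all radii, with a constant depending only on $d$ and $p$, if and only if $d\le d_p$.
\end{theorem}

Hence the question from \cite{KRT2} has a negative answer for $d\ge9$. It has a positive answer for $d\le8$ if one allows a different constant; we do not compute explicit constants. Theorem \ref{ann} also shows that for $d>d_p$ the dependence on $K$ in Theorem \ref{main}\,b) cannot be removed.

Dimensional thresholds of this kind are known for the polyharmonic Dirichlet problem in rough domains. For $d>2p$, Maz'ya's weighted positivity holds exactly when $d\le7$ for $p=2$, and $d\le2p+2$ for $p\ge3$, see \cite{Ma}. We use his multiplier $|x|^{2p-d}$. H.~Li \cite{Li} recently obtained unbounded solutions in high dimensions by successively removing rapidly shrinking copies of a compact set. Our counterexample uses the same kind of iteration, with interpolation conditions on spheres.

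The paper is organized as follows. In Section 2 we derive two univariate estimates from Shadrin's theorem, and in Section 3 we apply them to parallel hyperplanes. Section 4 contains the central step, a pointwise bound for the derivatives of order $p$ near curved interfaces. The idea of comparing with a flat layered problem at all scales comes from the work of Li and Vogelius \cite{LV} and Li and Nirenberg \cite{LN} on composite media. There the interfaces change the coefficients of the equation. Here they change the space of admissible functions, and we need a way to pass between two such spaces which does not depend on the gaps. Theorem \ref{main} is proved in Section 5 and Theorem \ref{ann} in Section 6, where the matrix $R$ of \cite{KRT1} decides the borderline case $p=2$, $d=8$.

We use the notation
\[
Ju=(u,Du,\dots,D^pu),\qquad\langle v\rangle_A=\Big(\frac1{|A|}\int_A|v|^2\Big)^{1/2}.
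\]
Further $Q_r(x_0)=\{|y-y_0|<r,\ |t-t_0|<r\}$ and $Q_r=Q_r(0)$. Constants depend only on $d$, $p$ and the parameters indicated, and never on knots or interfaces.

\section{Two univariate estimates}

Shadrin's theorem \cite{Sh01} says that on a bounded interval the orthogonal projector onto the $C^{p-2}$ splines of degree $p-1$, with any finite set of knots, has $L^\infty$-norm at most $C(p)$. By duality the same bound holds in $L^1$.

Let $T\subset\R$ be closed. We consider functions $z\in H^p(I)$ which vanish on $T$ and satisfy
\begin{equation}
\int z^{(p)}v^{(p)}=\sum_{j<p}\int g_jv^{(j)}\label{ode}
\end{equation}
for all $v\in H^p$ with compact support in the open interval $I$ which vanish on $T$. We put $A=\|z\|_{H^p(I)}+\sum_{j<p}\|g_j\|_{L^2(I)}$.

\begin{proposition}
\label{one}If $I$ is bounded and $I'\Subset I$, then $\|z^{(p)}\|_{L^\infty(I')}\le C(I,I')A$.
\end{proposition}

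\begin{proof}
Let $P$ be the orthogonal projector of $L^2(I)$ onto
\[
X=\{v^{(p)}:v\in H_0^p(I),\ v=0\text{ on }T\}.
\]
If $T$ is finite, Taylor's formula shows that $X$ is the orthogonal complement of the splines of degree $p-1$ with knots $T\cap I$. Hence $\|P\psi\|_1\le C\|\psi\|_1$. For general $T$ we take finite sets increasing to a dense subset of $T\cap I$. The corresponding spaces decrease to $X$, so their projectors converge strongly to $P$, and the bound persists.

Choose $\chi\in C_c^\infty(I)$ with $\chi=1$ on $I'$, and let $v$ be as in the definition of $X$. We have
\[
(\chi z)^{(p)}v^{(p)}-z^{(p)}(\chi v)^{(p)}=\sum_{j<p}\binom pj\chi^{(p-j)}\big(z^{(j)}v^{(p)}-z^{(p)}v^{(j)}\big).
\]
For $j<p$ we also have $\|z^{(j)}\|_\infty\le CA$ and $\|v^{(j)}\|_\infty\le C\|v^{(p)}\|_1$. So (\ref{ode}), applied to $\chi v$, gives $|\int(\chi z)^{(p)}v^{(p)}|\le CA\|v^{(p)}\|_1$. Since $(\chi z)^{(p)}\in X$, it follows that
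\[
\Big|\int(\chi z)^{(p)}\psi\Big|=\Big|\int(\chi z)^{(p)}P\psi\Big|\le CA\|\psi\|_1
\]
for all $\psi\in L^2(I)$.
\end{proof}

Let $N_s=\{t:\operatorname{dist}(t,T)<s\}$. This set need not have small measure when $s$ is small. Nevertheless it carries little energy.

\begin{proposition}
\label{thin}There is $\kappa=\kappa(p)\in(0,1)$ with the following property. If $0<s\le1$ and $z\in H^p(\R)$ vanishes on $T$, then
\[
\|z\|_{H^{p-1}(N_s)}\le Cs^\kappa\|z\|_{H^p(\R)}.
\]
If in addition (\ref{ode}) holds with $I=\R$, then $\|z^{(p)}\|_{L^2(N_s)}\le Cs^\kappa A$.
\end{proposition}

\begin{proof}
Put $\delta=\sqrt s$. Let $Z$ be the set of all $\tau\in T$ such that $(\tau-\delta,\tau+\delta)$ contains at least $p$ points of $T$, and let $Z_r=\bigcup_{\tau\in Z}(\tau-r,\tau+r)$.

An open interval of length $\delta$ contains fewer than $p$ points of $T\setminus Z$. Hence $N_s\setminus Z_\delta$ meets each unit interval in a set of measure at most $Cs/\delta=C\sqrt s$. On each unit interval we use Sobolev's inequality for the lower derivatives and Proposition \ref{one} for $z^{(p)}$. Summing the squares gives both estimates on $N_s\setminus Z_\delta$, with exponent $1/4$.

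Let $e(r)=\int_{Z_r}|z^{(p)}|^2$. For $r\ge\delta$, Rolle's theorem shows that each of $z,\dots,z^{(p-1)}$ has a zero in each interval forming $Z_r$. Any compact subset of $Z_r$ is covered by finitely many of these intervals with overlap at most two. Therefore
\begin{equation}
\|z^{(j)}\|_{L^2(Z_r)}\le Cr^{p-j}e(r)^{1/2}\qquad(j<p,\ r\ge\delta).\label{rolle}
\end{equation}
With $r=\delta$ this completes the first estimate.

For the second we use a variant of Widman's hole filling \cite{Wi}. By truncation, (\ref{ode}) holds for all $v\in H^p(\R)$ vanishing on $T$. Let $\delta\le r\le1$, and choose $0\le\chi\le1$ with $\chi=1$ on $Z_r$, $\chi=0$ off $Z_{2r}$ and $|\chi^{(j)}|\le Cr^{-j}$. Taking $v=\chi z$ and using (\ref{rolle}), we get
\begin{align*}
e(r)&\le C\big(e(2r)-e(r)\big)^{1/2}e(2r)^{1/2}+CrA^2\\
&\le C'\big(e(2r)-e(r)\big)+\tfrac12e(2r)+CrA^2.
\end{align*}
Thus $e(r)\le\theta e(2r)+CrA^2$ with $\theta=(C'+\frac12)/(C'+1)<1$. Since $e\le A^2$, iteration gives $e(\delta)\le C\delta^{c}A^2$ for some $c=c(p)>0$.
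\end{proof}

\section{Polysplines with flat interfaces}

By an \emph{$E$-test function} in an open set $A$ we mean a function in $H^p$ with compact support in $A$ which vanishes on $E$. Suppose that $u\in H^p(A)$ vanishes on $E$, and that $|a(u,v)|\le\mu\|v\|_{H^p}$ for all $E$-test functions $v$ in $A$. Then Caccioppoli's inequality
\begin{equation}
\|u\|_{H^p(A')}\le C(A,A')\big(\|u\|_{L^2(A)}+\mu\big)\qquad(A'\Subset A)\label{cacc}
\end{equation}
holds with a constant independent of $E$. Indeed, let $\eta$ be a cut-off function and $I_j=\|\eta^jD^ju\|_2$. The choice $v=\eta^{2p}u$ gives $I_p\le C(\mu+\sum_{j<p}I_j)$. Integration by parts gives $I_j^2\le CI_{j-1}(I_j+I_{j+1})$ for $0<j<p$, so the intermediate terms can be absorbed.

For a closed set $T\subset\R$ let $E^0=\R^{d-1}\times T$. We call $w\in H^p(A)$ a \emph{flat solution} in $A$ if it vanishes on $E^0$ and $a(w,v)=0$ for all $E^0$-test functions $v$ in $A$.

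\begin{proposition}
\label{flat}A flat solution $w$ in $Q_1$ satisfies $\|Jw\|_{L^\infty(Q_{1/2})}\le C\|w\|_{L^2(Q_1)}$.
\end{proposition}

\begin{proof}
Mollification and differentiation in $y$ preserve flat solutions, on smaller cylinders. Repeated use of (\ref{cacc}) therefore bounds each $\partial_y^\beta w$ in $H^p(Q_{3/4})$. Sobolev's inequality in $y$ gives
\[
\sup_{|y|<1/2}\|\partial_y^\beta w(y,\cdot)\|_{H^p(-3/4,3/4)}\le C(\beta)\|w\|_{L^2(Q_1)}.
\]
This bounds all components of $Jw$ except $\partial_t^pw$. Testing with products $\psi(y)v(t)$ shows that $w(y,\cdot)$ satisfies (\ref{ode}) with
\begin{equation}
g_j=-\binom pj(-\Delta_y)^{p-j}\partial_t^jw(y,\cdot).\label{gj}
\end{equation}
Now apply Proposition \ref{one}.
\end{proof}

\begin{proposition}
\label{dual}Assume that $T\supset\{|t|\ge1\}$, and let $W=\{v\in H^p(\R^d):v=0\text{ on }E^0\}$. For $g\in L^2(\R^d)$ let $z\in W$ satisfy $a(z,v)=\int gv$ for all $v\in W$. Then
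\[
\|z\|_{H^p(\R^{d-1}\times N_s)}\le Cs^\kappa\|g\|_2\qquad(0<s\le1).
\]
\end{proposition}

\begin{proof}
The form $a$ is coercive on $W$ by Poincar\'e's inequality in $t$. We mollify in $y$ and test with $\partial_y^{2\beta}z$. This gives $\|\partial_y^\beta z\|_{H^p}\le C\|g\|_2$ for $|\beta|\le p$. Hence the functions (\ref{gj}), formed with $z$ in place of $w$, have norm at most $C\|g\|_2$ in $L^2(\R^d)$. After adding $g$ to $g_0$, equation (\ref{ode}) holds for $z(y,\cdot)$ for almost every $y$. We apply the second part of Proposition \ref{thin} to $z(y,\cdot)$ and the first part to $\partial_y^\beta z(y,\cdot)$, $|\beta|\le p$. Then we square and integrate in $y$.
\end{proof}

\section{Comparison of curved and flat interfaces}

Polynomials need not vanish on curved interfaces. In local approximations we replace them by the products $\omega S$ of the next proposition.

\begin{proposition}
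\label{poly}Let $Q=Q_r(x_0)$ with $r\le1$, and let $0\le m\le p$. Suppose that $\varphi_1,\dots,\varphi_m$ are functions on $\{|y-y_0|<r\}$ with disjoint graphs contained in $Q$, and that $|D^j\varphi_i|\le M$ for $1\le j\le p$. Put $\omega=\prod_{i=1}^m(t-\varphi_i(y))$. If $u\in H^p(Q)$ vanishes on the graphs, then there is a polynomial $S$ of degree less than $p-m$ (so $S=0$ if $m=p$) such that
\[
\|S\|_{H^p(Q)}\le C\|u\|_{H^p(Q)},\qquad\|D^j(u-\omega S)\|_{L^2(Q)}\le Cr^{p-j}\|u\|_{H^p(Q)}
\]
for $0\le j\le p$, with $C=C(M)$. If the $\varphi_i$ are constant, then also $\|u-\omega S\|_{L^2(Q)}\le Cr^p\|D^pu\|_{L^2(Q)}$.
\end{proposition}

\begin{proof}
By the Hermite--Genocchi formula for divided differences, $u=\omega g$ with
\[
g(y,t)=\int(\partial_t^mu)\Big(y,\ s_0t+\sum_{i=1}^ms_i\varphi_i(y)\Big)\,ds_1\cdots ds_m.
\]
Here $s_0=1-s_1-\dots-s_m$, the integral is over $s_0,\dots,s_m>0$, and $g=u$ if $m=0$. The inner map sends $Q$ injectively into $Q$, with bounded derivatives and Jacobian $s_0$. Since $s_0^{-1/2}$ is integrable, $\|g\|_{H^{p-m}(Q)}\le C\|u\|_{H^p(Q)}$. For constant $\varphi_i$ we get $\|D^{p-m}g\|_{L^2(Q)}\le C\|D^pu\|_{L^2(Q)}$.

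The Bramble--Hilbert lemma provides $S$ with
\[
\|D^j(g-S)\|_{L^2(Q)}\le Cr^{p-m-j}\|D^{p-m}g\|_{L^2(Q)}\qquad(j\le p-m).
\]
This gives the bound for $S$, and hence the case $j=p$. The assertions for $j=0$ follow from $|\omega|\le(2r)^m$, and the remaining ones by interpolation.
\end{proof}

\begin{definition}
Let $0<\varepsilon\le\varepsilon_0:=30^{-p}$. A set $E$ is \textbf{$\varepsilon$-flat}, with compact set of heights $T\subset[-2,2]$, if it coincides in $Q_1$ with the union of pairwise disjoint graphs of functions $\varphi_\tau$ $(\tau\in T)$ on $\{|y|<1\}$ satisfying
\[
\varphi_\tau(0)=\tau,\qquad|D\varphi_\tau(0)|\le\varepsilon|\tau|^{1/2},\qquad|D^j\varphi_\tau|\le\varepsilon\quad(j=2,\dots,p+1).
\]
\end{definition}

The set $T$ may be infinite, which allows us to treat the exterior of $\Omega$ as a union of graphs. Note that $|D\varphi_\tau|\le3\varepsilon$ and $|\varphi_\tau(y)-\tau|\le3\varepsilon|y|$. It follows that for $r\le1$
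\begin{equation}
r^{-1}E\text{ is }\varepsilon\sqrt r\text{-flat, with heights }r^{-1}T\cap[-2,2].\label{scale}
\end{equation}

\begin{proposition}
\label{transfer}Let $E$ be $\varepsilon$-flat, $s=\varepsilon^{1/p}$ and $\mathcal N=\R^{d-1}\times N_{4s}$. Suppose that $u\in H^p$ has support in $Q_{3/4}$ and vanishes on one of the sets $E$, $E^0$. Then there is $\hat u\in H^p$, with compact support in $Q_{7/8}$, which vanishes on the other set, equals $u$ outside $\mathcal N$, and satisfies
\[
\|D^j(u-\hat u)\|_2\le Cs^{p-j}\|u\|_{H^p(\mathcal N)}\qquad(0\le j\le p).
\]
\end{proposition}

\begin{proof}
Choose a partition of unity on $Q_{3/4}$ by functions $\eta_i\in C_c^\infty(Q_s(x_i))$ with $|D^j\eta_i|\le Cs^{-j}$. We arrange that the cylinders $Q_{2s}(x_i)$ lie in $Q_{7/8}$ and have bounded overlap. For $x_i=(y_i,t_i)$ let $T_i=\{\tau\in T:|\tau-t_i|\le3s/2\}$. Since $3\varepsilon<s/2$, the graphs and planes with $\tau\notin T_i$ miss $Q_s(x_i)$, and those with $\tau\in T_i$ satisfy $|t-t_i|<2s$.

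If $T_i$ is empty, put $u_i=u$. Otherwise apply Proposition \ref{poly} in $Q_{2s}(x_i)$, using all heights in $T_i$ if there are fewer than $p$, and any $p$ of them if not. This gives $\omega_i$ and $S_i$. Let $\hat\omega_i$ be the product formed with the same heights for the other set, and put $u_i=\hat\omega_iS_i$. In particular $u_i=0$ if $T_i$ has at least $p$ points.

In all cases $\eta_iu_i$ vanishes on the other set, and so does $\hat u=\sum\eta_iu_i$. Moreover
\[
u-\hat u=\sum_{T_i\ne\emptyset}\eta_i\big((u-\omega_iS_i)+(\omega_i-\hat\omega_i)S_i\big).
\]
For the indices in this sum we have $Q_{2s}(x_i)\subset\mathcal N$ and $\|\omega_i-\hat\omega_i\|_{C^p}\le C\varepsilon=Cs^p$. Leibniz's rule and Proposition \ref{poly} give the estimate.
\end{proof}

\begin{proposition}
\label{compare}Let $E$ be $\varepsilon$-flat. Suppose that $U\in H^p(Q_1)$ vanishes on $E$, and that $|a(U,v)|\le\mu\|v\|_{H^p}$ for all $E$-test functions $v$ in $Q_1$. Then there is a flat solution $w$ in $Q_{1/2}$, for the same heights, such that
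\[
\|U-w\|_{L^2(Q_{1/2})}\le C\big(\varepsilon^{\kappa/p}\|U\|_{L^2(Q_1)}+\mu\big).
\]
\end{proposition}

\begin{proof}
We use a duality argument of Aubin--Nitsche type. Let $A=\|U\|_{H^p(Q_{7/8})}$ and $s=\varepsilon^{1/p}$. Choose $\eta\in C_c^\infty(Q_{3/4})$ with $\eta=1$ on $Q_{1/2}$. Let $W$ be the space in Proposition \ref{dual} for the set $T\cup\{|t|\ge1\}$. Define $w\in W$ by
\[
a(w,v)=a(\eta U,v)-a(U,\eta v)\qquad(v\in W).
\]
The right side is zero when $v$ is supported in $Q_{1/2}$, so $w$ is a flat solution there. Put $g=\eta U-w$, and let $z$ be as in Proposition \ref{dual}. Since $\int gw=a(z,w)$, we obtain
\begin{equation}
\|g\|_2^2=\Big(\int g\,\eta U-a(z,\eta U)\Big)+a(U,\eta z).\label{two}
\end{equation}

The bracket does not change when we subtract an element of $W$ from $\eta U$. By Proposition \ref{transfer} we may therefore replace $\eta U$ by a function which vanishes outside $\mathcal N$, has $H^p$-norm at most $CA$, and has $L^2$-norm at most $Cs^pA$. By Proposition \ref{dual} the bracket is at most $Cs^\kappa A\|g\|_2$.

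Next we apply Proposition \ref{transfer} to $\eta z$. Together with Proposition \ref{dual} it gives an $E$-test function $\hat z$ in $Q_{7/8}$ with $\|\eta z-\hat z\|_{H^p}\le Cs^\kappa\|g\|_2$. Hence
\[
|a(U,\eta z)|\le|a(U,\eta z-\hat z)|+|a(U,\hat z)|\le C(s^\kappa A+\mu)\|g\|_2.
\]
Now (\ref{two}) gives $\|g\|_2\le C(s^\kappa A+\mu)$, and (\ref{cacc}) bounds $A$.
\end{proof}

We come to the main result of this section. Its proof uses that the flat problem has the same heights at every scale, so that the comparison errors can be summed.

\begin{theorem}
\label{point}Let $E$ be $\varepsilon_0$-flat and $0<\alpha\le1$. Suppose that $u\in H^p(Q_1)$ vanishes on $E$, and that $a(u,v)=\int f\cdot D^pv$ for all $E$-test functions $v$ in $Q_1$. If $0$ is a Lebesgue point of $D^pu$, then
\[
|D^pu(0)|\le C(\alpha)\big(\|u\|_{L^2(Q_1)}+[f]_\alpha\big).
\]
\end{theorem}

\begin{proof}
Put $r_k=8^{-k}$, $\gamma=\min\{\alpha,\kappa/(2p)\}$ and $\|v\|_{(r)}=r^{-p}\langle v\rangle_{Q_r}$. Starting from $U_0=u$ and $f_0=f$, we construct functions $U_k$ on $Q_{r_k}$ which vanish on $E$ and satisfy the equation there with data $f_k$. Let $A_k=\|U_k\|_{(r_k)}$, let $H_k$ be the H\"older seminorm of $f_k$ on $Q_{r_k}$, and let $Y_k=A_k+H_k$.

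1. A constant may be subtracted from $f_k$ without changing the equation. So (\ref{scale}) and Proposition \ref{compare}, applied to $r_k^{-p}U_k(r_k\,\cdot)$, give a flat solution $w_k$ in $Q_{r_k/2}$ with heights $T$ such that
\begin{equation}
\|U_k-w_k\|_{(r_k/2)}\le Cr_k^\gamma Y_k.\label{it1}
\end{equation}
By Proposition \ref{flat}, $|D^jw_k|\le Cr_k^{p-j}Y_k$ on $Q_{r_k/4}$ for $j\le p$. Let $b_k=\|D^pw_k\|_{L^\infty(Q_{r_k/4})}$.

2. Select all heights with $|\tau|\le3r_{k+1}/2$ if there are fewer than $p$, and $p$ of them otherwise. Let $m$ be the number selected, and form the products
\[
\omega_k^0=\prod(t-\tau),\qquad\omega_k=\prod(t-\varphi_\tau(y)).
\]
We apply Proposition \ref{poly} to $r_k^{-p}w_k(r_k\,\cdot)$ in $Q_{1/4}$ and scale back. This gives a polynomial $S_k$ of degree less than $p-m$ with
\[
\|w_k-\omega_k^0S_k\|_{(r_{k+1})}\le C_1b_k,\qquad|D^jS_k|\le Cr_k^{p-m-j}Y_k\ \text{ on }Q_{r_{k+1}},
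\]
where we may take $C_1\ge1$. Since $D^jS_k=0$ for $j\ge p-m$, it follows that
\begin{equation}
\|\omega_kS_k\|_{C^{p+1}(Q_{r_{k+1}})}\le Cr_kY_k.\label{it2}
\end{equation}
Define $U_{k+1}=U_k-\omega_kS_k$ and $f_{k+1}=f_k-D^p(\omega_kS_k)$. Either $S_k=0$, or all graphs meeting $Q_{r_{k+1}}$ have been selected. Hence $U_{k+1}$ vanishes on $E$ in $Q_{r_{k+1}}$. For the same reason $\tilde w_k=w_k-\omega_k^0S_k$ is a flat solution in $Q_{r_{k+1}}$, and $D^p\tilde w_k=D^pw_k$.

3. For the selected heights, $|\varphi_\tau-\tau|\le Cr_k^{3/2}$ on $\{|y|<r_{k+1}\}$. Thus $|\omega_k-\omega_k^0|\le Cr_k^{m+1/2}$ on $Q_{r_{k+1}}$, and (\ref{it1}) gives
\[
\|U_{k+1}-\tilde w_k\|_{(r_{k+1})}\le Cr_k^\gamma Y_k.
\]
We combine this with (\ref{it2}), with (\ref{it1}) for $k+1$, and with Proposition \ref{flat} for $w_{k+1}-\tilde w_k$. The result is
\begin{align*}
A_{k+1}&\le C_1b_k+Cr_k^\gamma Y_k,\\
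H_{k+1}&\le H_k+Cr_kY_k,\\
b_{k+1}&\le b_k+Cr_k^\gamma(Y_k+Y_{k+1}).
\end{align*}
So $X_k=\max\{A_k,H_k,C_1b_k\}$ satisfies $X_{k+1}\le(1+Cr_k^\gamma)X_k$. Therefore $X_k\le CX_0\le CY_0$ for all $k$.

4. By (\ref{cacc}) we have $\langle D^pU_k\rangle_{Q_{r_k/2}}\le CY_0$. By (\ref{it2}) we have $|D^p(u-U_k)|\le CY_0$ on $Q_{r_k}$. Now let $k\to\infty$.
\end{proof}

\section{Error estimates in the general case}

We return to the set $E=\Gamma\cup(\R^d\setminus\Omega)$ of the introduction. Disjointness forces it to be flat on small scales.

\begin{proposition}
\label{geom}There is $r_0=r_0(d,p)\in(0,\frac14)$ with the following property. Let $x_0\notin E$, and assume that all interfaces meeting $B(x_0,1)$ are $1$-regular. Then $r_0^{-1}E$ is $\varepsilon_0$-flat in suitable Cartesian coordinates with origin $x_0$.
\end{proposition}

\begin{proof}
Let $x\in\Gamma_i$ and $x'\in\Gamma_j$ lie on $1$-regular interfaces, at a small distance $\delta>0$. We claim that the tangent planes at these points form an angle of at most $C\sqrt\delta$. Write $\Gamma_i$ as $t=\varphi(y)$ in the coordinates at $x$. For a unit tangent vector $e$ at $x'$ there is a curve $x'+se+O(s^2)$ in $\Gamma_j$. Along it
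\[
t-\varphi(y)=se_t+O(\delta+s^2),
\]
where $e_t$ is the last component of $e$. This function has no zero if $i\ne j$, and it vanishes identically if $i=j$. Taking $s=\pm\sqrt\delta$ gives $|e_t|\le C\sqrt\delta$, as claimed.

If $\operatorname{dist}(x_0,\Gamma)\ge2r_0$, take $T=\emptyset$. Otherwise let the $t$-axis be normal to $\Gamma$ at a point $x_1\in\Gamma$ nearest to $x_0$. For $x\in\Gamma\cap B(x_0,4r_0)$ we have $|x-x_1|\le2|x-x_0|$, so the tangent plane at $x$ has slope at most $C|x-x_0|^{1/2}$. For small $r_0$, the implicit function theorem shows that every interface meeting $B(x_0,3r_0)$ is there a single graph, with slope at most $C\sqrt{r_0}$ and derivatives of orders $2,\dots,p+1$ bounded by $C$.

Keep the graphs $\varphi$ over $\{|y|<r_0\}$ with $|\varphi(0)|\le2r_0$. They are ordered, they include all those meeting $\{|y|<r_0,\ |t|<3r_0/2\}$, and they satisfy
\begin{equation}
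|D\varphi(0)|\le C|\varphi(0)|^{1/2}.\label{slope}
\end{equation}
In $Q_{r_0}$ the set $E$ consists of these graphs and of some of the layers which they bound. We fill such a layer by convex combinations of its two boundary graphs. An outermost layer is filled by vertical translates of its boundary graph, up to height $\pm2r_0$. Since $x_0\notin E$, the heights in one filled layer have the same sign. Hence (\ref{slope}) is preserved, because the square root is concave and increasing. After dilation the required bounds hold with $\varepsilon=C\sqrt{r_0}$, which is at most $\varepsilon_0$ for small $r_0$.
\end{proof}

\begin{corollary}
\label{local}Assume that all interfaces meeting $B(x,2)$ are $1$-regular, and let $0<r\le1$ and $0<\alpha\le1$. Suppose that $u\in V$ satisfies $a(u,v)=\int f\cdot D^pv+\int gv$ for all $E$-test functions $v$ in $B(x,2r)$. Then
\[
\|Ju\|_{L^\infty(B(x,r))}\le C(\alpha)\big(\langle Ju\rangle_{B(x,2r)}+[f]_\alpha+\|g\|_\infty\big).
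\]
\end{corollary}

\begin{proof}
Let $\Phi$ be the convolution of $g1_{B(x,2)}$ with the standard fundamental solution of $(-\Delta)^p$. Since $p\ge2$, we have $|D^{p+1}\Phi|\le C\|g\|_\infty$ on $B(x,2)$. Replacing $f$ by $f+D^p\Phi$, we may assume $g=0$.

Let $M=\langle Ju\rangle_{B(x,2r)}$, and let $x_0\in B(x,r)\setminus E$ be a Lebesgue point of $D^pu$. We use the coordinates of Proposition \ref{geom} and put $s=r_0r$. Apply Proposition \ref{poly} in $Q_s$ to the graphs with heights in $[-3s/4,3s/4]$, or to $p$ of them if there are more. Then $u-\omega S$ vanishes on $E$ in $Q_{s/2}$, and
\[
\langle u-\omega S\rangle_{Q_{s/2}}\le Cs^pM,\qquad\|\omega S\|_{C^{p+1}(Q_s)}\le CM.
\]
The second bound holds because each $D^jS$ is a polynomial with $\langle D^jS\rangle_{Q_s}\le CM$. By (\ref{scale}) we can apply Theorem \ref{point} to $u-\omega S$ at the scale $s/2$, with data $f-D^p(\omega S)$. This gives $|D^pu(x_0)|\le C(M+[f]_\alpha)$.

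Since $Ju=0$ almost everywhere on $E$, we have bounded $D^pu$ on $B=B(x,r)$. The lower derivatives follow in turn from $\sup_B|D^ju|\le\langle D^ju\rangle_B+2r\sup_B|D^{j+1}u|$.
\end{proof}

To pass to global estimates, suppose that
\begin{equation}
\|v\|_{H^p}\le C_0\|D^pv\|_2\qquad(v\in V).\label{coer}
\end{equation}
For $G\in L^2$ define $u_G\in V$ by $a(u_G,v)=\int G\cdot Jv$ for all $v\in V$. We write $u_g$ when $G=(g,0,\dots,0)$. Let $e_x(z)=\exp(-\nu\sqrt{1+|z-x|^2})$ with $0<\nu\le1$. Then $|D^je_x|\le C\nu e_x$ for $1\le j\le p$, and hence
\[
|a(u,e_x^2u)-a(e_xu,e_xu)|\le C\nu\|e_xJu\|_2^2,\qquad\|J(e_xu)-e_xJu\|_2\le C\nu\|e_xJu\|_2.
\]
Fix a small $\nu$, depending on $C_0$, and test with $e_x^2u_G$. By (\ref{coer}) we obtain
\begin{equation}
\|e_xJu_G\|_2\le C(C_0)\|e_xG\|_2\qquad(x\in\R^d).\label{decay}
\end{equation}

We also use the following case of a theorem of Shen \cite[Theorem 3.1]{Shen}. Let $\mathcal T$ be a bounded sublinear operator on $L^2(\R^d)$. Assume that
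\begin{equation}
\|\mathcal TG\|_{L^\infty(B)}\le C\Big(\langle\mathcal TG\rangle_{2B}+\sup_{B'\supset B}\langle G\rangle_{B'}\Big)\label{shen}
\end{equation}
for all balls $B$ and all bounded $G$ with compact support outside $4B$, the supremum being over balls. Then $\mathcal T$ is bounded on $L^q$ for $2<q<\infty$. The bound depends only on $d$, $q$, $C$ and the norm on $L^2$.

\medskip
\begin{proof}[Proof of Theorem \ref{main}]
We decrease $\ell$ to $h/K$ and rescale so that $\ell=1$. Constants may now depend on $K$.

1. A function $v\in V$ vanishes on a graph of unit size through each $x\in\Gamma$. Therefore $\|v\|_{L^2(B(x,K+2))}\le C\|Dv\|_{L^2(B(x,K+2))}$. We cover $\Omega$ by such balls with bounded overlap and get
\[
\|v\|_2\le C\|Dv\|_2\le C\|v\|_2^{1-1/p}\|D^pv\|_2^{1/p}.
\]
This proves (\ref{coer}).

2. We verify (\ref{shen}) for $\mathcal TG=|Ju_G|$, one component of $G$ at a time. If $B$ has radius $r\le1$, it follows from Corollary \ref{local}. If $r>1$ and $x\in B$, then Corollary \ref{local} and (\ref{decay}) bound $|Ju_G|$ on $B(x,1)$ by $C\|e_xG\|_2$. Since $G=0$ on $B(x,3r)\supset B$, summation over dyadic shells bounds this by $C\sup_{B'\supset B}\langle G\rangle_{B'}$. Hence
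\begin{equation}
\|Ju_G\|_q\le C(q)\|G\|_q\label{lq}
\end{equation}
for $2\le q<\infty$. The map $G\mapsto Ju_G$ is symmetric, so (\ref{lq}) holds for $1<q<2$ as well. The choice $G=(0,\dots,0,1_\Omega D^pF)$ proves a).

3. For c), fix $x$ and note that $F-IF=u_G$, where the last component of $G$ is $1_\Omega(D^pF-D^pF(x))$ and the others are zero. By (\ref{decay}), $\|Ju_G\|_{L^2(B(x,2))}\le C[D^pF]_\alpha$. Now use Corollary \ref{local} with $r=1$ and $f=D^pF$.

4. For b), we have $F-IF=u_g$ with $g=1_\Omega(-\Delta)^pF$. Corollary \ref{local} and (\ref{decay}) give $\|Ju_g\|_\infty\le C\|g\|_\infty$.

Next we show that $\|u_G\|_\infty\le C\|G\|_\infty$. To estimate $u_G$ on $B(x,1)$, split $G$ into its parts inside and outside $B(x,2)$. For the first part use (\ref{lq}) with $q=2d$ and Sobolev's inequality. For the second use Corollary \ref{local} and (\ref{decay}).

Since $\int G\cdot Ju_g=\int g\,u_G$, it follows that $\|Ju_g\|_1\le C\|g\|_1$. The Riesz--Thorin theorem gives the remaining values of $q$.
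\end{proof}

\section{Error estimates for concentric spheres}

In this section the interfaces are the spheres $|x|=r_j$, and we put $t=\log|x|$, $t_j=\log r_j$ and $\delta=d-2p$. For a spherical harmonic $Y$ of degree $k$,
\[
(-\Delta)^p\big(z(t)Y\big)=e^{-2pt}\big(L_k(\tfrac d{dt})z\big)Y,\qquad L_k(\lambda)=\prod_{j=0}^{p-1}(k+2j-\lambda)(k+2j+\delta+\lambda).
\]
For $p=2$ the roots are the frequencies (\ref{freq}). The positive part of Theorem \ref{ann} rests on the following estimate for $L$-splines.

\begin{proposition}
\label{lspline}Let $2p\le d\le d_p$ and $\max(r_{j+1}-r_j)\le1$. Let $\mathcal Z$ be the space of functions in $H^p(\R)$ which vanish at all $t_j$ and outside $[t_1,t_N]$. Suppose that $z\in\mathcal Z$ and $\phi\in L^2(t_1,t_N)$ satisfy $\langle L_k(\frac d{dt})z,\zeta\rangle=\int\phi\zeta$ for all $\zeta\in\mathcal Z$. Then
\[
\|z\|_\infty\le CB,\qquad B=\int(1+|t|)|\phi(t)|\,dt,
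\]
with $C$ independent of $k$ and of the knots.
\end{proposition}

\begin{proof}
With the unitary Fourier transform, the choice $\zeta=z$ gives
\begin{equation}
\int\operatorname{Re}L_k(i\xi)\,|\hat z(\xi)|^2d\xi\le B\|z\|_\infty.\label{energy}
\end{equation}
For $\xi>0$ put $\vartheta(a)=\arctan(\xi/a)$ and $\vartheta(0)=\pi/2$. The argument of $L_k(i\xi)$ is $-\Theta$, where
\[
\Theta=\sum_{j=0}^{p-1}\big(\vartheta(k+2j)-\vartheta(k+2j+\delta)\big)\ge0.
\]
If $\delta\le2$, then $\Theta\le\vartheta(k)-\vartheta(k+2p)$ by telescoping. We also note that $\vartheta(a)-\vartheta(b)\le\arcsin\frac{b-a}{b+a}$ for $0<a\le b$.

1. Let $k\ge1$. If $\delta\le2$, then $\Theta\le\arcsin\frac p{p+1}$. If $p=2$ and $\delta\le4$, then $\Theta\le\arcsin\frac23+\arcsin\frac25<\frac\pi2$. In both cases $\operatorname{Re}L_k(i\xi)\ge c(1+\xi^2)$. So (\ref{energy}) gives $\|z\|_\infty^2\le\|z\|_{H^1}^2\le CB\|z\|_\infty$.

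2. Let $k=0$ and $(p,d)\ne(2,8)$. We claim that $\operatorname{Re}L_0(i\xi)\ge c\xi^2$. For $\delta=0$ we have $L_0(i\xi)=\prod_j(4j^2+\xi^2)$. For $\delta=1,2$ we have $\cos\Theta\ge\xi/\sqrt{\xi^2+4p^2}$ and $|L_0(i\xi)|\ge\xi\sqrt{1+\xi^2}$. For $p=2$ and $\delta=3$ one computes $\operatorname{Re}L_0(i\xi)=\xi^4+\xi^2$. This proves the claim, and so $\|z'\|_2^2\le CB\|z\|_\infty$. It remains to show that on each knot interval $[a,b]$
\begin{equation}
|z|\le C(\|z'\|_2+B).\label{gap}
\end{equation}

This is clear if $b-a\le1$. Otherwise $e^b-e^a\le1$ implies $b<1$. The nonzero roots $\lambda$ of $L_0$ are real and simple, and $0$ is at most a double root. By partial fractions, $L_0$ has a fundamental solution $G$ with $G'$ bounded and $|G(t)|\le C(1+\max\{t,0\})$. Then $P=G*(\phi1_{[a,b]})$ satisfies $|P|+|P'|\le CB$ on $[a,b]$, and there
\[
z-P=l(t)+\sum_{\lambda>0}c_\lambda e^{\lambda(t-b)}+\sum_{\lambda<0}c_\lambda e^{\lambda(t-a)}
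\]
with an affine function $l$. Consider $(z-P)'$ on $[b-1,b]$ and on $[a,a+1]$. Linear independence of the exponentials gives $|c_\lambda|\le C(\|z'\|_2+B)$. Since $z(a)=z(b)=0$, the same bound holds for $l$ at both endpoints, hence on $[a,b]$. This proves (\ref{gap}).

3. Let $k=0$, $p=2$ and $d=8$. Now $\operatorname{Re}L_0(i\xi)=\xi^4-4\xi^2$ changes sign, and we use the matrix $R$ instead. Here $L_0(\lambda)=\lambda(\lambda+4)(\lambda-2)(\lambda+6)$. The weak equation implies that $z''$ is continuous at the interior knots. Put
\[
\gamma=z''+4z',\qquad\gamma_j=\gamma(t_j),\qquad h_j=t_{j+1}-t_j,
\]
with one-sided values at $t_1$ and $t_N$. Between the knots, $\gamma''+4\gamma'-12\gamma=\phi$. Let $H_j$ and $B_j$ be the continuous hat functions on $[t_1,t_N]$ with frequencies $\pm2$ and $\pm4$ respectively, equal to $1$ at $t_j$ and to $0$ at the other knots. Then $0\le H_j\le e^{-2|t-t_j|}$ and $0\le B_j\le e^{-4|t-t_j|}$. We can write
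\begin{equation}
\gamma=\sum_j\gamma_je^{-2(t-t_j)}B_j+\gamma^\circ,\label{gam}
\end{equation}
where $\gamma^\circ$ solves the same equation as $\gamma$ and vanishes at the knots. The maximum principle for the adjoint equation gives
\begin{equation}
\|\gamma^\circ\|_{L^1(t_j,t_{j+1})}\le C\min\{h_j,1\}\,\|\phi\|_{L^1(t_j,t_{j+1})}.\label{rem}
\end{equation}

We have $e^{2t}\gamma=(\frac{d^2}{dt^2}-4)(e^{2t}z)$. Since $z\in\mathcal Z$, integration by parts gives $\int e^{2(t-t_j)}\gamma H_j=0$ for $j=1,\dots,N$. Inserting (\ref{gam}), we obtain
\begin{equation}
\sigma_{j-1}e^{-2h_{j-1}}\gamma_{j-1}+(\rho_{j-1}+\rho_j)\gamma_j+\sigma_je^{2h_j}\gamma_{j+1}=b_j.\label{system}
\end{equation}
Terms belonging to nonexistent intervals are omitted, $|b_j|$ is at most the integral of $|\gamma^\circ|$ over the support of $H_j$, and
\[
\rho_j=\int_{t_j}^{t_{j+1}}B_jH_j=\frac{\tanh2h_j}6,\qquad\sigma_j=\int_{t_j}^{t_{j+1}}B_{j+1}H_j=\theta_j\rho_j,\qquad\theta_j=\frac1{2\cosh^2h_j}.
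\]
These are the functions $\rho$ and $\sigma$ of \cite{KRT1} for the frequencies $(2,-2,-4,4)$. The decisive identity is
\[
\theta_j\cosh2h_j=1-\theta_j.
\]
It shows that the $j$-th interval contributes to the quadratic form of (\ref{system}) the amount
\[
\mathcal E_j=\rho_j\big((1-\theta_j)(\gamma_j+\gamma_{j+1})^2+\theta_j(\gamma_j^2+\gamma_{j+1}^2)\big)\ge\tfrac12\rho_j(\gamma_j+\gamma_{j+1})^2.
\]

Let $Z=\max_j\sqrt{\rho_j}\,(|\gamma_j|+|\gamma_{j+1}|)$. As $\rho_j$ is comparable to $\min\{h_j,1\}$, (\ref{rem}) gives $\sum|b_j\gamma_j|\le CBZ$. Multiply (\ref{system}) by $\gamma_j$. Summing over all $j$ gives $\rho_i(\gamma_i+\gamma_{i+1})^2\le CBZ$ for every $i<N$. Summing only over $j>i$, and dropping the terms $\mathcal E_j\ge0$, gives
\[
\rho_i\gamma_{i+1}\big(\gamma_{i+1}+\theta_ie^{-2h_i}\gamma_i\big)\le CBZ.
\]
Since $0<\theta_ie^{-2h_i}<\frac12$, the left side is at least $\frac14\rho_i(\gamma_{i+1}^2-(\gamma_i+\gamma_{i+1})^2)$. The two inequalities yield $Z^2\le CBZ$, so $Z\le CB$.

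By (\ref{gam}) and (\ref{rem}), $\|\gamma\|_{L^1(t_j,t_{j+1})}\le CB$ for each $j$. The Dirichlet Green function of $-\frac{d^2}{dt^2}-4\frac d{dt}$ on any interval lies between $0$ and $\frac14$. Hence $\|z\|_\infty\le CB$.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem \ref{ann}]
1. Let $d\le d_p$. We normalize $h=1$ and $\|g\|_\infty\le1$, where $g=1_\Omega(-\Delta)^pF$, and we have to bound $u=u_g$. Integrating inward from the outer sphere of each shell gives $\|v\|_2\le\|Dv\|_2$ for $v\in V$. So (\ref{coer}) holds independently of the radii, and (\ref{decay}) gives
\begin{equation}
\|u\|_{H^p(B(x,5))}\le C\qquad(x\in\R^d).\label{unif}
\end{equation}
For $d<2p$ we conclude by Sobolev's inequality.

Let $d\ge2p$ and $x\ne0$. Put $\ell=c\min\{|x|,1\}$, with $c=c(d,p)\le\frac16$ so small that the spheres meeting $B(x,2\ell)$ are $\ell$-regular. Corollary \ref{local} and (\ref{cacc}), rescaled by $\ell$, give
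\begin{equation}
\|u\|_{L^\infty(B(x,\ell))}\le C\big(\ell^{-d/2}\|u\|_{L^2(B(x,3\ell))}+1\big).\label{near}
\end{equation}
By (\ref{unif}) it remains to bound the right side for $|x|<1$.

2. For $f\in L^2$ we expand $u_f$ in spherical harmonics and apply Proposition \ref{lspline} to each coefficient. The weak equation required there comes from the test functions $e^{(2p-d)t}\zeta(t)Y$. Parseval's identity and Minkowski's inequality give
\begin{equation}
\sup_{r>0}\|u_f(r\,\cdot)\|_{L^2(\mathbb S^{d-1})}\le C\int_0^\infty r^{2p-1}(1+|\log r|)\,\|f(r\,\cdot)\|_{L^2(\mathbb S^{d-1})}\,dr.\label{mode}
\end{equation}
Let $\psi$ be supported in $B(x,3\ell)\subset B(0,2)$ with $\|\psi\|_2=\ell^{-d/2}$, and put $\Psi=u_\psi$. Then $|\int f\Psi|=|\int\psi u_f|$ is at most a constant times the right side of (\ref{mode}). In particular $\Psi$ is bounded in $L^2$ on the shell with radii $2$ and $5$. By (\ref{cacc}) it is bounded in $H^p$ on the shell with radii $3$ and $4$.

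Choose $\chi\in C_c^\infty(B(0,4))$ with $\chi=1$ on $B(0,3)$. Since $a((1-\chi)u,\Psi)=\int\psi(1-\chi)u=0$, we have
\[
\int\psi u=\int g\Psi=\int\chi g\Psi+\Big(a(u,(1-\chi)\Psi)-a((1-\chi)u,\Psi)\Big).
\]
The first term is bounded by (\ref{mode}) with $f=\chi g$. The two integrands in the bracket agree outside the shell with radii $3$ and $4$, so the bracket is bounded by (\ref{unif}). Taking the supremum over $\psi$ bounds the right side of (\ref{near}). This proves (\ref{sup}).

3. Let $d>d_p$. Denote by $m_p$ the mean of $|e-e_1|^{2p-d}$ over $e\in\mathbb S^{d-1}$, where $e_1$ is a fixed unit vector. In terms of the beta function,
\[
m_p=2^{2p-d}\,\frac{\mathrm B(p-\frac12,\frac{d-1}2)}{\mathrm B(\frac{d-1}2,\frac{d-1}2)}=\prod_{j=1}^{p-1}\frac{4j-2}{d/2+j-1}.
\]
We claim that $1/m_p>2$. For $p=2$ we have $1/m_2=d/4$. For $p\ge3$ it suffices to consider $d=2p+3$, where
\[
\frac1{m_p}=\prod_{i=p}^{2p-2}\Big(1+\frac3{2i}\Big).
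\]
This product equals $33/16$ for $p=3$. It increases with $p$, because $(1+\frac3{4p-2})(1+\frac3{4p})>1+\frac3{2p}$.

4. We first take the unit ball as the domain, with finitely many concentric interfaces and $g=1$. The solution $u=u_g$ is radial, and smooth near $0$. Without interior interfaces it is a nonzero multiple of $(1-|x|^2)^p$.

Let $\Psi_\varepsilon\in V$ be such that $a(\Psi_\varepsilon,v)$ is the mean of $v$ over the sphere $|x|=\varepsilon$, for all $v\in V$. Let $\Phi_\varepsilon(x)$ be the mean of the fundamental solution $c_0|x-e|^{2p-d}$ over $|e|=\varepsilon$. Fix a cut-off function $\chi$, equal to $1$ near $0$ and supported inside the smallest interface. For small $\varepsilon$, the function $\Psi_\varepsilon-\chi\Phi_\varepsilon\in V$ solves the equation with uniformly bounded data vanishing on a fixed neighbourhood of $0$. By (\ref{coer}) and interior regularity it is bounded near $0$, uniformly in $\varepsilon$. Hence, as $\varepsilon\to0$,
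\[
\Psi_\varepsilon(0)=c_0\varepsilon^{2p-d}+O(1),\qquad\Psi_\varepsilon(\varepsilon e_1)=m_pc_0\varepsilon^{2p-d}+O(1).
\]
If we add the interface $|x|=\varepsilon$, the new solution is
\[
u-\frac{u(\varepsilon e_1)}{\Psi_\varepsilon(\varepsilon e_1)}\,\Psi_\varepsilon.
\]
Its value at $0$ tends to $(1-1/m_p)\,u(0)$, and $|1-1/m_p|>1$. Adding sufficiently small spheres one after another, we can make $|u(0)|$ as large as we wish.

Finally we remove a small central ball of radius $r_1$. Since $d>2p$, Hardy's inequality shows that the functions in $V$ which vanish near $0$ are dense in $V$. So the solutions on the annuli converge to $u$ in $H^p$ as $r_1\to0$, and the lower limit of their supremum norms is at least $|u(0)|$. These solutions are the errors $F-IF$ for the multiple $F$ of $|x|^{2p}$ with $(-\Delta)^pF=1$. As $h\le1$, no constant $C(d,p)$ can satisfy (\ref{sup}).
\end{proof}

\begin{thebibliography}{99}

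\bibitem{BA}A. Bejancu, R. S. Al-Sahli, A new class of interpolatory $L$-splines with adjoint end conditions, arXiv:1411.1937.

\bibitem{Go}M. von Golitschek, On the $L_\infty$-norm of the orthogonal projector onto splines. A short proof of A. Shadrin's theorem, J. Approx. Theory 181 (2014), 30--42.

\bibitem{KP}K. Keryan, M. Passenbrunner, Orthoprojectors on perturbations of splines spaces, arXiv:2004.14365.

\bibitem{Ko}O. Kounchev, Multivariate Polysplines: Applications to Numerical and Wavelet Analysis, Academic Press, 2001.

\bibitem{KR04}O. Kounchev, H. Render, The approximation order of polysplines, Proc. Amer. Math. Soc. 132 (2004), 455--461.

\bibitem{KR21}O. Kounchev, H. Render, Error bounds for interpolation with piecewise exponential splines of order two and four, arXiv:2010.03355.

\bibitem{KRT1}O. Kounchev, H. Render, Ts. Tsachev, Fast algorithms for interpolation with $L$-splines for differential operators $L$ of order 4 with constant coefficients, arXiv:2112.15235.

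\bibitem{KRT2}O. Kounchev, H. Render, Ts. Tsachev, Error estimates for harmonic and biharmonic interpolation splines with annular geometry, arXiv:2201.05521.

\bibitem{Li}H. Li, Counterexamples for polyharmonic Dirichlet problems and $m$-harmonic capacity, arXiv:2611.39554.

\bibitem{LN}Y. Y. Li, L. Nirenberg, Estimates for elliptic systems from composite material, Comm. Pure Appl. Math. 56 (2003), 892--925.

\bibitem{LV}Y. Y. Li, M. Vogelius, Gradient estimates for solutions to divergence form elliptic equations with discontinuous coefficients, Arch. Ration. Mech. Anal. 153 (2000), 91--151.

\bibitem{Ma}V. Maz'ya, The Wiener test for higher order elliptic equations, arXiv:math/0304395.

\bibitem{Sh97}A. Shadrin, On a problem of C. de Boor for multivariate $D^m$-splines, Proc. Steklov Inst. Math. 219 (1997), 413--446.

\bibitem{Sh01}A. Shadrin, The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture, Acta Math. 187 (2001), 59--137.

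\bibitem{Shen}Z. Shen, Bounds of Riesz transforms on $L^p$ spaces for second order elliptic operators, Ann. Inst. Fourier 55 (2005), 173--197.

\bibitem{Wi}K.-O. Widman, H\"older continuity of solutions of elliptic systems, Manuscripta Math. 5 (1971), 299--308.

\end{thebibliography}

\end{document}
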